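# Personalized Federated Learning with Identical Hessians: Lower Bounds and Optimal Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the clients' losses differ only by linear terms, as they do for maximum likelihood in any exponential family. Standard federated learning then needs a single round, in which the sufficient statistics are averaged. We ask how many rounds the personalized (mixing) objective needs in the same situation. With $n$ clients, condition number $\kappa=\min\{L,\lambda\}/\mu$ and one averaged vector per round, the answer is $\tilde\Theta(\min\{n,\kappa^{1/3}\})$. Personalization thus creates a polynomial communication cost where there was none, although this cost is below the $\sqrt\kappa$ that is optimal for arbitrary losses. The lower bound holds for all randomized protocols, with no span assumption. We also determine the dependence on the bandwidth and, for $\lambda\ge L$, on the dissimilarity of the Hessians.

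## 1 Introduction

In federated learning (FL), $n$ clients fit a model to data that stay on their devices, and the main cost is the number of communication rounds. If client $i$ has loss $f_i:\mathbb R^d\to\mathbb R$, the standard problem is

$$\min_{z\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(z).\tag{1}$$

One model may serve the clients poorly. The mixing formulation [8] gives each client its own model and penalizes the distance to the mean $\bar x$:

$$\min_{x_1,\dots,x_n\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x_i)+\frac{\lambda}{2n}\sum_{i=1}^n\|x_i-\bar x\|^2.\tag{2}$$

For $L$-smooth, $\mu$-strongly convex losses, Hanzely, Hanzely, Horváth and Richtárik [7] showed that the communication complexity of (2) is $\tilde\Theta(\sqrt\kappa)$, where

$$\ell:=\min\{L,\lambda\},\qquad\kappa:=\ell/\mu .$$

Their algorithms communicate only by averaging vectors. In their hard instance, the clients' Hessians differ by order $\ell$.

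For problem (1), such differences are the only source of difficulty. If the Hessians differ by at most $\delta$, the complexity is $\tilde\Theta(1+\sqrt{\delta/\mu})$ [1, 13]. The case $\delta=0$ means that, up to additive constants,

$$f_i(z)=\varphi(z)-\langle a_i,z\rangle\tag{3}$$

for a common function $\varphi$. This case does not require similar data. It covers likelihood estimation in an exponential family, where $\varphi$ is the (regularized) log-partition function and $a_i$ is the client's mean sufficient statistic. It also covers logistic regression in which the clients label the same items differently. In both examples, one average of the $a_i$ determines the solution of (1).

This paper asks: *does personalized FL still need communication when the Hessians are identical, and if so, how much?*

## 2 Contributions

We allow one sum with $B$ bits per coordinate in each round, so averaging one vector corresponds to a logarithmic $B$. Let

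$$\mathcal R:=1+\min\left\{\frac nB,\ \Big(\frac\kappa B\Big)^{1/3}\right\}.$$

- We prove a *lower bound of $\tilde\Omega(\mathcal R)$ rounds* for (2) with losses of the form (3). It holds for every finite $\lambda\ge\mu$, at constant accuracy, and even for exponential families with one observation per client.

- We identify *the source of the cost*. Personalized models sit at different points, so they see different parts of $\varphi$. One smooth convex function can hold a list of exponentially many losses, from which each client's linear term selects one (Lemma C.5).

- We give a *matching algorithm* with $\tilde O(\mathcal R)$ rounds. To our knowledge, the best guarantee previously stated for (2) that covers this class is $\tilde O(\sqrt\kappa)$ [7, 9, 17]. The algorithm builds on the sample reuse technique of [10].

- We extend both bounds to *similar Hessians*. For $\lambda\ge L$ and every $\delta$, the complexity is $\tilde\Theta(\sqrt{\delta/\mu}+\mathcal R)$. Thus $\mathcal R$ is the additive price of personalization.

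| Regime | Lower bound for (2) | Upper bound for (2) | Matching |
|---|---|---|---|
| $\delta=0$, any $\lambda$ | $\mathcal R$ | $\mathcal R$ (Thm. 4.2) | ✓ |
| any $\delta$, $\lambda\ge L$ | $\sqrt{\delta/\mu}+\mathcal R$ | $\sqrt{\delta/\mu}+\mathcal R$ (Thm. 4.3) | ✓ |
| $\delta\ge\lambda$ | $\sqrt{\lambda/\mu}$ | $\sqrt{\lambda/\mu}$ [7] | ✓ |
| $0<\delta<\lambda<L$ | $\sqrt{\delta/\mu}+\mathcal R$ | $\sqrt{\delta/\mu}+\sqrt{L/\lambda}\,\mathcal R$ (Thm. 4.3) | within $\sqrt{L/\lambda}$ |

*Table 1: Number of rounds, up to logarithmic factors. All lower bounds follow from Theorem 3.1.*

**Optimality.** The first row answers our question for all $\lambda\ge\mu$. The extension to $\delta>0$ is incomplete in the last row. There the bounds match when $\sqrt{\delta/\mu}$ dominates the upper bound, and we leave the remaining factor open.

## 3 Lower complexity bounds

We first fix the problem class and the communication model. Throughout, $n\ge2$, $L\ge2\mu>0$, $\lambda\ge\mu$ and $0\le\delta\le L-\mu$.

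**Assumption 3.1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\nabla f_i-\nabla f_j$ is $\delta$-Lipschitz for all $i,j$. The solution of (2) satisfies $\max_i\|x_i^\star\|\le D$.

Client $i$ knows $f_i$ and all the parameters. It may perform arbitrary local computations and use shared randomness. In a *round of bandwidth $B$*, each client submits an integer modulo $2^{dB}$, and everyone learns the sum. This includes averaging fixed-point vectors and broadcasting from one client.

A protocol has *accuracy $\varepsilon$* if, on every instance satisfying Assumption 3.1, its outputs obey $\max_i\|x_i-x_i^\star\|\le\varepsilon D$ with probability at least $2/3$.

Some limit on the bandwidth is needed for our question to be meaningful. The communication oracle of [7] lets the clients pool everything they have seen, so under (3) they could exchange all the $a_i$ at once. In our model this takes $B$ of order $n$, up to a logarithm.

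### 3.1 Lower complexity bounds on the communication

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $R,B\ge1$ be integers and $Q:=RB\log(2RB)$. Suppose that either

(a) $n\ge CQ$ and $\kappa\ge CR^2Q$, or

(b) $\min\{\delta,\lambda\}\ge CR^2\mu$.

Then, in some dimension $d\le(2RB)^C$, no protocol with $R$ rounds of bandwidth $B$ has accuracy $1/200$. In case (a), the hard losses have the form (3), with one fixed $\varphi$ known to all clients.

At least one round is always necessary, as the losses $\frac\mu2\|z-a_i\|^2$ show. Hence the worst-case number of rounds is

$$\tilde\Omega\left(\sqrt{\min\{\delta,\lambda\}/\mu}+\mathcal R\right).$$

Case (a) is our main result. Case (b) carries the bounds of [1, 7] over to the present model and comes from the same construction.

The exponent $1/3$ arises as follows. We spread the links of a hidden chain over about $s$ groups of clients. Each link then has weight of order $\ell/s$, which supports a chain of length $\sqrt{\kappa/s}$. A protocol must either follow the chain link by link or read the data of many groups, which takes about $s/B$ rounds. The two costs balance at $(\kappa/B)^{1/3}$.

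**Remark 3.2.** The hard instance in case (a) cannot be quadratic. For quadratic $\varphi$, averaging the optimality conditions of (2) shows that $\bar x^\star$ solves (1), so one round suffices. Also, our vectors $a_i$ grow with $\lambda$. This is why the bound persists for arbitrarily large $\lambda$, although the limit problem (1) is easy.

### 3.2 Exponential families

The bound already holds for the motivating example.

**Corollary 3.3.** Theorem 3.1(a) remains true if each $f_i$ must be the negative log-likelihood of one observation from a fixed exponential family, whose Fisher information lies between $\mu I$ and $LI$.

## 4 Optimal algorithms

Let $\Gamma:=nd(L+\lambda)/(\mu\varepsilon)$, where $\varepsilon\le1$. In this section $\tilde O$ hides powers of $\log\Gamma$, and we assume $B\ge C\log\Gamma$ for a large absolute constant $C$. We denote the Moreau envelope of a function $g$ by

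$$g^\Lambda(y):=\min_w\ g(w)+\tfrac\Lambda2\|w-y\|^2 .$$

Since $\bar x$ minimizes $w\mapsto\sum_i\|x_i-w\|^2$, problem (2) has the following known reformulation [4, 9]:

$$\bar x^\star=\arg\min_w\frac1n\sum_{i=1}^n f_i^\lambda(w),\qquad x_i^\star=\operatorname{prox}_{f_i/\lambda}(\bar x^\star).\tag{4}$$

### 4.1 Accelerated proximal point with a reused client sample

Our subroutine minimizes $g=\frac1n\sum_ig_i$, where client $i$ holds a $\beta$-smooth, $\nu$-strongly convex function $g_i$. We say that the $g_i$ have *$\delta$-models* if there are convex $\beta$-smooth functions $\hat g_i$ such that

- $\nabla g_i-\nabla\hat g_i$ is $\delta$-Lipschitz, and
- client 1 knows $\hat g_i$ once client $i$ has broadcast one fixed-point vector.

Given a point $\tilde w$ and a vector $\tilde G$, define

$$\hat P_i(w):=\hat g_i(w)-\hat g_i(\tilde w)+\langle\tilde G-\nabla\hat g_i(\tilde w),\,w-\tilde w\rangle+\tfrac\Lambda2\|w-\tilde w\|^2.\tag{5}$$

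Every $\hat P_i$ has gradient $\tilde G$ at $\tilde w$. An epoch of `SVRG` [11] on their average, started at $\tilde w$, therefore needs only the models of the sampled clients.

> **Algorithm 1**
>
> **Require:** $\Lambda\ge\max\{\nu,64\delta\}$, integers $J,T$, grid width $\sigma$. Set $w^0=y^0=0$.
>
> 1. Draw $J$ independent lists, each of $\lceil200(\beta+\Lambda)/\Lambda\rceil$ independent uniform client indices. Each listed client broadcasts its vector once.
> 2. For $t=0,\dots,T-1$, client 1 sets $\tilde w=y^t$ and does the following.
>    - For $j=1,\dots,J$: obtain $\tilde G\approx\nabla g(\tilde w)+\Lambda(\tilde w-y^t)$ by a broadcast and a sum. Replace $\tilde w$ by the output of one `SVRG` epoch on (5) that uses list $j$.
>    - Let $w^{t+1}$ be the point nearest to $\tilde w$ in a fresh, uniformly random translate of $\sigma\mathbb Z^d$.
>    - Set $y^{t+1}=w^{t+1}+\frac{\sqrt{2\Lambda}-\sqrt\nu}{\sqrt{2\Lambda}+\sqrt\nu}(w^{t+1}-w^t)$.
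> 3. Broadcast $w^T$.

In the next statement, units are chosen so that $D=\mu=1$.

**Proposition 4.1.** Let the $g_i$ have $\delta$-models, and let $\beta$, $1/\nu$, $1/\eta$ and all $\|\nabla g_i(0)\|$ be at most $\Gamma^{O(1)}$. With suitable parameters, Algorithm 1 finds the minimizer of $g$ to within $\eta$ with probability at least $1-\eta$. The number of rounds is

$$\tilde O\left(1+\sqrt{\frac\delta\nu}+\min\left\{\frac nB,\Big(\frac\beta{\nu B}\Big)^{1/3}\right\}\right).$$

The idea of reusing one sample in all the proximal subproblems is due to Jin, Karmarkar, Sidford and Wang [10]. For exact models, the resulting trade-off between full gradients and samples is theirs. Proposition 4.1 extends it to inexact models, using the gradient correction of [20]. The outer loop is that of [6, 15], and random rounding as a way to recycle randomness goes back to [18].

### 4.2 Identical Hessians

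Under (3), the vector $a_i$ determines the whole envelope $f_i^\lambda$. Client 1 can evaluate its gradient with its own proximal oracle, because

$$\operatorname{prox}_{f_i/\lambda}(w)=\operatorname{prox}_{f_1/\lambda}\big(w+(a_i-a_1)/\lambda\big).$$

We can therefore apply Algorithm 1 to (4).

**Theorem 4.2.** If $\delta=0$, then (2) can be solved to accuracy $\varepsilon$ in $\tilde O(\mathcal R)$ rounds.

### 4.3 Beyond identical Hessians

For $\delta>0$ we do not model the envelopes, since the proximal maps of two similar losses land at different points. Instead we write $x_i=w+v_i$ and freeze the offsets $v_i$. Then $f_1(\cdot+v_i)$ is a $\delta$-model of $f_i(\cdot+v_i)$, and it is described by the single vector $v_i$. An outer loop updates the offsets.

**Theorem 4.3.** For every $\delta$, problem (2) can be solved to accuracy $\varepsilon$ in

$$\tilde O\left(\sqrt{\delta/\mu}+\sqrt{L/\ell}\;\mathcal R\right)$$

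rounds.

For $\lambda\ge L$ we have $\ell=L$, and this matches Theorem 3.1.

## A Table of frequently used notation

| Symbol | Meaning |
|---|---|
| $\ell,\ \kappa$ | $\min\{L,\lambda\}$ and $\ell/\mu$ |
| $\delta$ | Lipschitz constant of $\nabla f_i-\nabla f_j$ |
| $D,\ \varepsilon$ | bound on $\Vert x_i^\star\Vert$ and relative accuracy |
| $R,\ B$ | number of rounds and bits per coordinate per round |
| $\mathcal R$ | $1+\min\{n/B,(\kappa/B)^{1/3}\}$ |
| $\Gamma$ | $nd(L+\lambda)/(\mu\varepsilon)$ |
| $g^\Lambda$ | Moreau envelope of $g$ |

## B Missing parts for Section 4

**Envelopes.** For convex $g$, the envelope $g^\Lambda$ is convex and $\Lambda$-smooth, and it has the same minimizers as $g$. A gradient step on $g^\Lambda$ with stepsize $1/\Lambda$ is the map $\operatorname{prox}_{g/\Lambda}$. If $g$ is $\alpha$-smooth (or $\alpha$-strongly convex), then so is $g^\Lambda$, with constant $\alpha\Lambda/(\alpha+\Lambda)$.

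We use two known convergence results.

**Lemma B.1** (from [19, Proposition 4]). Let a function be $\beta$-smooth and $\alpha$-strongly convex, with $\beta\ge2\alpha$ and minimizer $u^\star$. Run accelerated gradient descent (`AGD`) from $0$ with stepsize $1/\beta$, momentum $\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}$, and arbitrary gradient errors of norm at most $\xi$. Then

$$\|u^t-u^\star\|\le\sqrt{2\beta/\alpha}\,\big(1-\sqrt{\alpha/\beta}\big)^{t/2}\|u^\star\|+4\sqrt{\beta/\alpha}\;\xi/\alpha .$$

This form follows from the cited bound by summing its geometric series and using strong convexity.

**Lemma B.2** ([11, Theorem 1]). Let $\hat P$ be an $\alpha$-strongly convex average of convex $\beta$-smooth functions. Run one `SVRG` epoch from $\tilde w$ with stepsize $1/(20\beta)$ and $m=\lceil200\beta/\alpha\rceil$ independent uniform indices. Let $w^+$ be chosen uniformly among the iterates numbered $0,\dots,m-1$. Then

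$$\mathbb E\hat P(w^+)-\min\hat P\le\tfrac14\big(\hat P(\tilde w)-\min\hat P\big).$$

**Finite precision.** In the upper bounds we rescale so that $D=\mu=1$, but keep writing $\mu$. Since $\nabla f_i(x_i^\star)=\lambda(\bar x^\star-x_i^\star)$, we have $\|\nabla f_i(0)\|\le L+2\lambda$.

Call a quantity *moderate* if it is at most $\Gamma^{O(1)}$. Call it *small* if it is at most $\Gamma^{-c}$ for a constant $c$ of our choice. Our subroutines are nested to constant depth. We fix their small tolerances from the outermost level inward, and fix the resolution of the fixed-point format last.

Outside failure events that we account for, all transmitted vectors have moderate norm. So $B_0=O(\log\Gamma)$ bits per coordinate hold a sum of $n$ of them, and one round carries $\lfloor B/B_0\rfloor$ sums or broadcasts.

To obtain $\nabla g(\tilde w)$, client 1 broadcasts a rounded copy of $\tilde w$, and the clients add their rounded gradients. The error is small and is a deterministic function of $\tilde w$. By Lemma B.1, `AGD` on (4) then takes $\tilde O(\sqrt\kappa)$ rounds, so the upper bound of [7] also holds in our model.

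## C Proof of Theorem 3.1

We show that pointer chasing is hard with few rounds (C.1). We then encode it in a problem of the form (2) with different losses (C.2), and merge those losses into one function (C.3). The parameters are chosen in C.4.

We use the following standard fact twice. For $M\ge2$ and $\gamma\in(0,1)$, there are $M$ unit vectors in dimension $O(\gamma^{-2}\log M)$ whose pairwise inner products are at most $\gamma$ in absolute value. Normalized random sign vectors work, by Hoeffding's inequality.

### C.1 Pointer chasing

Let $k$ and $W$ be even. For maps $\pi_1,\dots,\pi_k:[W]\to[W]$, set $z_0=1$ and $z_t=\pi_t(z_{t-1})$. A list of pairs is *good* if it contains $(t,z_t)$ for some $t\ge k/2$.

**Lemma C.1.** Let the $\pi_t$ be independent uniform permutations. Suppose an algorithm reads at most $q$ entries $\pi_t(z)$ in at most $r$ batches, choosing each batch before seeing any of its answers. If it outputs at most $m$ pairs, its list is good with probability at most

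$$\frac2k\Big(r+\frac{4q}W\Big)+\frac{2m}W .$$

*Proof.* Fix the algorithm's coins and reveal the requested entries one at a time. At any moment, let $\tau$ be the largest $t$ for which $\pi_1(z_0),\dots,\pi_t(z_{t-1})$ are all revealed. If $\tau<k$, call $\pi_{\tau+1}(z_\tau)$ the *frontier entry*. We follow two rules.

1. The current frontier entry is served only when it is the last unrevealed entry of its batch.
2. As soon as $W/2$ entries of a permutation are revealed, the rest of that permutation is revealed for free.

Between these steps,

$$\Pr(z_t=z\mid\text{revealed entries})\le2/W\qquad\text{for all }t>\tau\text{ and all }z.\tag{6}$$

Indeed, the permutations are conditionally independent and uniform among those consistent with the revealed entries. By rule 2, $z_{\tau+1}$ is uniform on more than $W/2$ values, and $z_t$ is its image under an independent bijection.

An entry on the path can be revealed in three ways.

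- It is served as the frontier entry. This happens at most $r$ times.
- It is revealed by rule 2. This happens at most $2q/W$ times.
- It is served while it is not the frontier entry. Such an entry $\pi_t(z)$ is on the path only if $t-1>\tau$ and $z=z_{t-1}$. By (6), this happens at most $2q/W$ times in expectation.

Hence the final $\tau$ satisfies $\mathbb E\tau\le r+4q/W$, and Markov's inequality bounds $\Pr(\tau\ge k/2)$. On the event $\tau<k/2$, apply (6) to each listed pair. ∎

We transfer this to two players with the following theorem. It is [3, Theorem 5.1] for the inner product modulo two, $\mathrm{IP}:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$, whose discrepancy is at most $2^{-b/2}$.

**Theorem C.2** ([3]). There is an absolute constant $C_0\ge1$ such that the following holds for $N\ge2$ and $b\ge C_0\log N$. Consider a public-coin protocol on inputs $X,Y\in(\{0,1\}^b)^N$ with $r$ messages and $S\le2bN$ bits. There is a randomized algorithm that, for every $\zeta\in\{0,1\}^N$, reads at most $C_0(S/b+1)$ bits of $\zeta$ in $r$ batches and outputs a transcript. The law of this output is within total variation distance $1/10$ of the protocol's transcript on a uniformly random $(X,Y)$ with $\mathrm{IP}(X_j,Y_j)=\zeta_j$ for all $j$.

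Let $W=2^h$, $N=kWh$ and $b=\lceil C_0\log N\rceil$. For each $(t,z)\in[k]\times[W]$, Alice holds $X_{t,z}\in\{0,1\}^{bh}$ and Bob holds $Y_{t,z}\in\{0,1\}^{bh}$. These define $\pi_t(z):=\mathrm{IP}^h(X_{t,z},Y_{t,z})$, where the $h$ blockwise inner products are read as an element of $[W]$.

### C.2 From pointers to convex losses

Form a directed graph with *main nodes* $(t,z)$ for $0\le t\le k$, and *auxiliary nodes* $(t,z,\xi)$ for $1\le t\le k$ and $\xi\in\{0,1\}^{bh}$. Each entry $(t,z)\in[k]\times[W]$ gives

- Alice the edge $(t-1,z)\to(t,z,X_{t,z})$, and
- Bob the edges $(t,z,\xi)\to(t,\mathrm{IP}^h(\xi,Y_{t,z}))$ for all $\xi$.

Every node has at most one outgoing edge. The walk from $u_0=(0,1)$ is a path $u_0,\dots,u_K$ with $K=2k$ and $u_{2t}=(t,z_t)$. Its edges alternate between the players, and $u_K$ has no outgoing edge.

For an integer $s\le W$, split the entries into $s$ fixed blocks of size at most $2kW/s$. A *table* is the set of edges that one player gets from one block. Assume $n\ge2s$, and split the clients as evenly as possible into $2s$ groups, one per table. Group $j$ then contains a fraction $\omega_j\ge1/(4s)$ of the clients. We place client 1 in one of Alice's groups.

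Let $\gamma=10^{-5}K^{-2}$. Fix unit vectors $c_u\in\mathbb R^{d_w}$, one per node, with $|\langle c_u,c_{u'}\rangle|\le\gamma$ for $u\ne u'$ and $d_w=\Theta(K^4bh)$. The Gram matrix of at most $1/\gamma$ of these vectors has norm at most $2$. Put

$$\theta:=2(K+1)\gamma,\qquad e:=(K+1)c_{u_0},\qquad w^\circ:=\sum_{t=0}^Kc_{u_t}.$$

For table $j$ and a parameter $\beta>0$, define

$$\mathcal P_j:=\{w:\langle c_u-c_{u'},w\rangle\le\theta\text{ for all edges }u\to u'\text{ of table }j\},\qquad g_j:=\tfrac\beta2\operatorname{dist}(\cdot,\mathcal P_j)^2 .$$

Each $g_j$ is convex and $\beta$-smooth, with $g_j(0)=0=\min g_j$. The clients of group $j$ receive the loss

$$g_j(w)+\tfrac\mu2\|w-e\|^2.\tag{7}$$

**Lemma C.3.** If $\min\{\beta,\lambda\}\ge10^6sK^2\mu$, the solution $(w_i^\star)$ of (2) with losses (7) satisfies $\|w_i^\star-w^\circ\|\le\sqrt K/16$ for all $i$.

*Proof.* We use (4) with the change of variable $p=(\lambda w+\mu e)/(\lambda+\mu)$. Completing the square gives

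$$\tfrac\mu2\|z-e\|^2+\tfrac\lambda2\|z-w\|^2=\tfrac{\lambda+\mu}2\|z-p\|^2+\tfrac{\mu'}2\|p-e\|^2,\qquad\mu':=\tfrac{\mu(\lambda+\mu)}\lambda\le2\mu .$$

Moreover, $g_j^{\lambda+\mu}=\frac{\beta'}2\operatorname{dist}(\cdot,\mathcal P_j)^2$ with $\beta'=\frac{\beta(\lambda+\mu)}{\beta+\lambda+\mu}\ge\frac12\min\{\beta,\lambda\}$. So the optimal $p$ minimizes

$$\frac\rho2\sum_j\omega_j\operatorname{dist}(p,\mathcal P_j)^2+\frac12\|p-e\|^2,\qquad\rho:=\beta'/\mu',\tag{8}$$

and $\rho\omega_j\ge62500K^2$. Let $p_j$ be the projection of the optimal $p$ onto $\mathcal P_j$, and let $r_j=\|p-p_j\|$. For $i$ in group $j$, the point $w_i^\star$ lies on the segment $[p,p_j]$.

The number $\langle c_u,w^\circ\rangle$ is within $\theta/2$ of $1$ if $u$ is on the path, and within $\theta/2$ of $0$ otherwise. An edge that starts on the path also ends on it. Hence $w^\circ\in\mathcal P_j$ for all $j$. Comparing the values of (8) at $p$ and $w^\circ$ yields

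$$\frac\rho2\sum_j\omega_jr_j^2+\frac12\|p-w^\circ\|^2\le\langle e-w^\circ,\,p-w^\circ\rangle.\tag{9}$$

Let $\Delta_t=c_{u_t}-c_{u_{t+1}}$. Then

$$e-w^\circ=\sum_{t=0}^{K-1}(K-t)\Delta_t=\sum_j\Xi_j,$$

where $\Xi_j$ collects the terms whose edge is in table $j$. The path edges of one table share no nodes, so the Gram bound gives $\sum_j\|\Xi_j\|^2\le4K^3$.

For a path edge in table $j$, we have $\langle\Delta_t,p_j\rangle\le\theta$ and $\langle\Delta_t,w^\circ\rangle\ge-\theta$. Writing $p-w^\circ=(p-p_j)+(p_j-w^\circ)$, we bound the right side of (9) by

$$\sum_j\|\Xi_j\|r_j+K(K+1)\theta\ \le\ \frac\rho4\sum_j\omega_jr_j^2+\frac{4K^3}{62500K^2}+10^{-4}K .$$

Therefore $\frac\rho4\sum_j\omega_jr_j^2+\frac12\|p-w^\circ\|^2\le2\cdot10^{-4}K$. Since $\rho\omega_j\ge2$, both $r_j$ and $\|p-w^\circ\|$ are at most $0.02\sqrt K$. The claim follows. ∎

**Lemma C.4.** Let $\|w-w^\circ\|\le\sqrt K/8$. Then $\|w\|\le2\sqrt K$. Moreover, the list of main nodes $u$ with $\langle c_u,w\rangle\ge1/2$ is good and has at most $32K$ elements.

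*Proof.* We have $\|w^\circ\|^2\le(K+1)(1+K\gamma)\le2K$, which gives the first claim.

Suppose the list contained $m=32K+1$ nodes. Summing their vectors would give $m/2\le\sqrt{2m}\cdot2\sqrt K$, that is, $m\le32K$, a contradiction.

Finally, let $y$ be the sum of the vectors of the $m=k/2+1\ge K/4$ nodes $(t,z_t)$ with $t\ge k/2$. Then

$$\langle y,w\rangle\ge m(1-K\gamma)-\sqrt{2m}\,\sqrt K/8\ge m\big(1-K\gamma-\sqrt2/4\big)\ge m/2 .$$

So one of these nodes is on the list. ∎

### C.3 Merging the losses into one function

The next lemma is the step that uses personalization.

**Lemma C.5.** Let $g_1,\dots,g_M$ be convex $\beta$-smooth functions on $\mathbb R^{d_w}$ with $g_j(0)=0=\min g_j$, and let $D_0>0$. There is a $(2\beta+\mu)$-smooth, $\mu$-strongly convex function $\varphi$ on $\mathbb R^{d_w+d_v}$, with $d_v=O(\log 2M)$, that has the following property.

Fix a partition of the clients into groups of size at least two. Assign any index $j\in[M]$ to each group. Suppose the solution of (2) with losses (7) satisfies $\|w_i^\star\|\le D_0$ for all $i$. Then each client can compute, from its own index, a vector $a_i$ such that (2) with losses $\varphi-\langle a_i,\cdot\rangle$ has solution $x_i^\star=(w_i^\star,v_i^\star)$, where $\|v_i^\star\|\le4D_0$.

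*Proof.* The conjugate $g_j^*$ is $(1/\beta)$-strongly convex and attains its minimum $0$ at $0$. Hence $g_j^*-\frac1{4\beta}\|\cdot\|^2$ is closed and convex, vanishes at $0$, and is at least $\frac1{4\beta}\|\cdot\|^2$. Its conjugate $\chi_j$ therefore satisfies

$$0\le\chi_j(w)\le\beta\|w\|^2,\qquad\chi_j^{2\beta}=g_j .$$

Choose unit vectors $y_1,\dots,y_M\in\mathbb R^{d_v}$ with $|\langle y_j,y_{j'}\rangle|\le1/2$ for $j\ne j'$. With $G=2\beta D_0$, define

$$\chi(w,v):=\max_{j,\pm}\big[\chi_j(w)\pm G\langle y_j,v\rangle\big],\qquad\varphi:=\chi^{2\beta}+\tfrac\mu2\|\cdot\|^2 .$$

Then $\varphi$ has the stated smoothness and strong convexity.

Let $y=\pm y_j$. Keeping only the corresponding term of the maximum gives, for all $(w,v)$,

$$\chi^{2\beta}(w,v)\ge g_j(w)+G\langle y,v\rangle-\beta D_0^2.\tag{10}$$

We claim that equality holds if $\|w\|\le D_0$ and $v=ry$ with $r\ge2D_0$. The envelope of the single term is attained at $(w',(r-D_0)y)$, where $w'=\operatorname{prox}_{\chi_j/(2\beta)}(w)$. This proximal map is nonexpansive and fixes $0$, so $\|w'\|\le D_0$. At that point the chosen term is at least $G(r-D_0)$. Every other term is at most

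$$\beta D_0^2+G(r-D_0)/2\le G(r-D_0).$$

Thus the chosen term attains the maximum there, which proves the claim.

Fix numbers $\sigma_i\in\{-1,1,2\}$ that sum to zero over each group. To do so, use pairs $(1,-1)$, and one triple $(2,-1,-1)$ if the group has odd size. A client $i$ with index $j$ sets

$$v_i^\star:=2D_0\sigma_iy_j,\qquad\hat y_i:=\operatorname{sign}(\sigma_i)y_j,\qquad a_i:=\big(\mu e,\ G\hat y_i+(\mu+\lambda)v_i^\star\big).$$

Apply (10) to each client with $y=\hat y_i$. This gives a lower bound on $F$ that, up to a constant, is the sum of two parts. The first is the objective (2) with losses (7) in the variables $w_i$. The second is

$$\frac1n\sum_i\Big[\frac\mu2\|v_i\|^2-(\mu+\lambda)\langle v_i^\star,v_i\rangle+\frac\lambda2\|v_i-\bar v\|^2\Big].$$

Since $\sum_iv_i^\star=0$, the second part is minimized at $v_i=v_i^\star$. So the lower bound is minimized at $(w_i^\star,v_i^\star)_i$. By the claim, it equals $F$ at this point, which therefore minimizes $F$. ∎

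### C.4 Proof of the theorem

Let $A$ be a large absolute integer. Set $k=60R$, and let $W=2^h$ be the smallest power of two with $W\ge(ARB)^6$.

In case (b), take $s=1$ and $\beta=\delta$, and use the losses (7) in dimension $d=d_w$. The gradients of two convex $\delta$-smooth functions differ by a $\delta$-Lipschitz map, as Assumption 3.1 requires.

In case (a), take $s=ARBh\le W$ and $\beta=(L-\mu)/2\ge L/4$. Apply Lemma C.5 with $D_0=2\sqrt K$ to the list of functions $g_j$ of *all possible* tables. There are at most $2s\cdot2^{2kWbh/s}$ of them, so

$$d=d_w+d_v=O\big(K^4bh+kWbh/s\big).$$

The resulting $\varphi$ does not depend on $(X,Y)$.

Once $A$ is fixed, we have $K=O(R)$, and $s=O(Q)$ in case (a). So for large $C$, the hypotheses of the theorem give the condition of Lemma C.3, as well as $n\ge4s$ in case (a). Also $d\le(2RB)^C$. By Lemmas C.3–C.5, every $(X,Y)$ yields an instance satisfying Assumption 3.1 with $D=10\sqrt K$.

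Suppose a protocol with $R$ rounds has accuracy $1/200$. Alice and Bob can simulate it. Each runs the clients of their own tables, and in every round they exchange their two partial sums.

Let $w$ be the first $d_w$ coordinates of client 1's output. Alice finally sends the list of Lemma C.4 for $w$, or an empty list if it has more than $32K$ elements. With probability at least $2/3$,

$$\|w-w^\circ\|\le\sqrt K/16+\sqrt K/20\le\sqrt K/8,$$

and then the list is good.

This two-player protocol has $r\le3R$ messages and $S=O(RBd)$ bits. In both cases,

$$q:=C_0(S/b+1)=O\big(R^5Bh+kW/A\big),$$

with an implied constant independent of $A$. Since $R^4B\le W^{2/3}$, we get $q/(kW)=O(hW^{-1/3}+1/A)$. Fix $A$ so large that

$$q\le kW/80\qquad\text{and}\qquad 64K/W\le1/10 .$$

In particular, $S\le2bN$.

By Theorem C.2, there is an algorithm that reads at most $q$ entries in $r$ batches and outputs a good list of at most $32K$ pairs with probability at least $2/3-1/10$. This holds for every choice of $\pi_1,\dots,\pi_k$. For random permutations, Lemma C.1 bounds the same probability by $\frac1{10}+\frac1{10}+\frac1{10}$. This is a contradiction. ∎

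### C.5 Proof of Corollary 3.3

Let $\varphi$ and $a_i$ be as in case (a). For $T>0$, consider the exponential family on $\mathbb R^d$ with log-partition function

$$A_T(\vartheta):=\log\int\exp\big(\langle\vartheta,\xi\rangle-T^2\varphi^*(\xi/T)\big)\,d\xi .$$

Each member has a density $e^{-V}$, where $V$ is $(1/L)$-strongly convex and $(1/\mu)$-smooth. Its covariance is $\nabla^2A_T$. The covariance is at most $LI$ by the Brascamp–Lieb inequality [2], and at least $\mu I$ by the Cramér–Rao inequality.

For $\vartheta=Tz$, the mode is $\xi_0=T\nabla\varphi(z)$. Strong convexity and integration by parts give

$$\mathbb E\|\xi-\xi_0\|^2\le L\,\mathbb E\langle\nabla V(\xi),\xi-\xi_0\rangle=Ld .$$

So the gradient of $z\mapsto A_T(Tz)/T^2$ is everywhere within $\sqrt{Ld}/T$ of $\nabla\varphi$.

Give client $i$ the observation $Ta_i$, so that its loss is $A_T(\vartheta)-\langle Ta_i,\vartheta\rangle$ up to a constant. By strong convexity, the solution of (2), divided by $T$, is within $\sqrt{nLd}/(\mu T)$ of the solution in Section C.4. Take $D=11T\sqrt K$. Since $\frac1{16}+\frac{11}{200}<\frac18$, the argument of C.4 applies to the outputs divided by $T$, once $T$ is large. ∎

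## D Proofs for Section 4

### D.1 Proof of Proposition 4.1

**One subproblem.** Fix a center $y$ of moderate norm, independent of the lists. Let

$$P=g+\tfrac\Lambda2\|\cdot-y\|^2,\qquad w^\dagger=\arg\min P,\qquad E=P-P(w^\dagger).$$

For the moment, let the fixed-point format have unbounded range.

Consider an epoch that starts at $\tilde w$, with $\|\tilde G-\nabla P(\tilde w)\|\le\xi$. Let $\hat P$ be the average of the functions (5) over all $n$ clients, and let $\xi'=32\xi^2/\Lambda$. We use in turn the model property, the bound $\delta\le\Lambda/64$ with Young's inequality, and the $\Lambda$-strong convexity of $P$. For every $w$,

$$
\begin{aligned}
|E(w)-E(\tilde w)-\hat P(w)|&\le\tfrac\delta2\|w-\tilde w\|^2+\xi\|w-\tilde w\|\\
&\le\tfrac\Lambda{64}\|w-\tilde w\|^2+\xi'\\
&\le\tfrac1{16}\big(E(w)+E(\tilde w)\big)+\xi'.
\end{aligned}\tag{11}
$$

Taking $w=w^\dagger$ gives $\min\hat P\le-\frac{15}{16}E(\tilde w)+\xi'$.

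The list of the current epoch is independent of $\tilde w$ and $\tilde G$, and $\hat P(\tilde w)=0$. So Lemma B.2 gives $\mathbb E\hat P(w^+)\le\frac34\min\hat P$, conditionally on the earlier epochs. Now (11) at $w=w^+$ yields

$$\tfrac{15}{16}\,\mathbb EE(w^+)\le\big(\tfrac{17}{16}-\tfrac{45}{64}\big)E(\tilde w)+\tfrac74\xi',$$

and hence $\mathbb EE(w^+)\le\frac12E(\tilde w)+2\xi'$. After $j$ epochs, the expected gap is at most $2^{-j}E(y)+4\xi'$, and $E(y)$ is moderate.

Fix small tolerances $\sigma'$ and $p$. Take $J=O(\log\Gamma)$ large enough and $\xi$ small enough. By Markov's inequality, with probability at least $1-p$, all the points $\tilde w$ have moderate norm and the last one is within $\sigma'$ of $w^\dagger$. On this event, a moderate range causes no overflow.

**An ideal run.** Consider the outer loop with the same random grids, but with the inner loop replaced by the exact map $\operatorname{prox}_{g/\Lambda}$. This is `AGD` on $g^\Lambda$, which is $\Lambda$-smooth and $(\nu/2)$-strongly convex. The gradient errors are at most $\Lambda\sigma\sqrt d$.

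By Lemma B.1, for small $\sigma$ and $T=\tilde O(\sqrt{\Lambda/\nu})$, the ideal run ends within $\eta/2$ of the minimizer. Its centers $y^t$ have moderate norm. They depend only on the grids, and not on the lists.

**Coupling.** For each $t$, consider two bad events.

- The inner loop, started at the *ideal* center $y^t$, overflows or misses $\operatorname{prox}_{g/\Lambda}(y^t)$ by more than $\sigma'$. By the first step, this has probability at most $p$.
- Some coordinate of $\operatorname{prox}_{g/\Lambda}(y^t)$ is within $\sigma'$ of a rounding boundary of the grid used at iteration $t$. That grid is independent of $y^t$, so this has probability at most $2d\sigma'/\sigma$.

If no bad event occurs, induction on $t$ shows that the actual and ideal runs coincide. Choose $p$ and $\sigma'$ so that $T(p+2d\sigma'/\sigma)\le\eta$. The final broadcast adds an error of at most $\eta/2$.

**Number of rounds.** Each client broadcasts its vector at most once, and each epoch takes two rounds. The total is

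$$\tilde O\left(1+\frac{\min\{n,\beta/\Lambda\}}B+\sqrt{\frac\Lambda\nu}\right).$$

Let $\Lambda_0=\max\{\nu,64\delta\}$. The better of the choices $\Lambda=\Lambda_0$ and $\Lambda=\max\{\Lambda_0,\nu^{1/3}(\beta/B)^{2/3}\}$ gives the stated bound. ∎

### D.2 Proof of Theorem 4.2

When $\delta=0$, the function $\varphi(z)=f_i(z)-f_i(0)-\langle\nabla f_i(0),z\rangle$ is the same for all clients. So (3) holds with $a_i=-\nabla f_i(0)$.

Each client rounds $a_i$ to a fixed-point vector $\hat a_i$ and from then on uses the loss $\hat f_i=\varphi-\langle\hat a_i,\cdot\rangle$. This moves $x^\star$ by at most $\sqrt n\max_i\|a_i-\hat a_i\|/\mu$, which is small.

The vector $\hat a_i$ determines $g_i:=\hat f_i^{\,\lambda}$, so $\hat g_i=g_i$ is a $0$-model. The $g_i$ are $\ell$-smooth and $(\mu/2)$-strongly convex, with $\|\nabla g_i(0)\|\le\|\hat a_i\|$. By Proposition 4.1, in $\tilde O(\mathcal R)$ rounds the clients obtain a point $w$ at small distance from the minimizer of $\frac1n\sum_ig_i$.

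Client $i$ outputs $\operatorname{prox}_{\hat f_i/\lambda}(w)$. The theorem follows from (4), since proximal maps are nonexpansive. ∎

### D.3 Proof of Theorem 4.3

For $w\in\mathbb R^d$ and $v=(v_1,\dots,v_n)$, define

$$H(w,v):=\frac1n\sum_if_i(w+v_i)+\frac\lambda{2n}\|v\|^2,\qquad\|(w,v)\|_\circ^2:=\mu\|w\|^2+\frac\lambda n\|v\|^2 .$$

The minimizer of $H$ is $w=\bar x^\star$, $v_i=x_i^\star-\bar x^\star$. From $\|w\|^2\le3\|w+v_i\|^2+\frac32\|v_i\|^2$ and $\lambda\ge\mu$, we get

$$\mu\|w+v_i\|^2+\lambda\|v_i\|^2\ge\tfrac13\big(\mu\|w\|^2+\lambda\|v_i\|^2\big).$$

Hence $H$ is $\frac13$-strongly convex in the Euclidean norm $\|\cdot\|_\circ$.

**Outer loop.** Let $\tau=L/\ell\ge1$. The envelope $H^\tau$, taken in the norm $\|\cdot\|_\circ$, is $\tau$-smooth and $\frac14$-strongly convex. We run `AGD` on it. All clients keep $w$, and client $i$ keeps $v_i$, so the momentum steps are local. By Lemma B.1, it suffices to solve $\tilde O(\sqrt\tau)$ problems

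$$\min_{w,v}\ H'(w,v):=H(w,v)+\tfrac\tau2\|(w-w',v-v')\|_\circ^2$$

to small error, at centers $(w',v')$ of moderate norm.

**Middle loop.** Let $w(v)=\arg\min_wH'(w,v)$ and $U(v)=nH'(w(v),v)$. Put $\alpha=(1+\tau)\lambda$.

The function $nH'-\frac\alpha2\|v\|^2$ is jointly convex, so $U$ is $\alpha$-strongly convex. For fixed $w$, the function $nH'$ is $(L+\alpha)$-smooth in $v$, and partial minimization preserves this bound. Since $L\le\tau\lambda$, the function $U$ is $2\alpha$-smooth.

By Lemma B.1, we can minimize $U$ with $O(\log\Gamma)$ gradients of small error, at points of moderate norm. The gradient blocks are

$$\nabla_iU(v)=\nabla f_i(w(v)+v_i)+\lambda v_i+\tau\lambda(v_i-v_i').$$

Client $i$ computes its block locally once $w(v)$ is known. One more evaluation of $w(v)$ gives the $w$-part of the minimizer of $H'$.

**Inner loop.** The point $w(v)$ minimizes the average of

$$g_i(w)=f_i(w+v_i)+\tfrac{\tau\mu}2\|w-w'\|^2 .$$

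Since $\tau\mu\le L$, these functions are $2L$-smooth and $\tau\mu$-strongly convex. Changing $w'$ and each $v_i$ by at most $\xi$ moves $w(v)$ by at most $2L\xi/\mu$. We may therefore first round these vectors to the fixed-point format. Then

$$\hat g_i(w)=f_1(w+v_i)+\tfrac{\tau\mu}2\|w-w'\|^2$$

is a $\delta$-model, which client 1 knows once it receives $v_i$.

We apply Proposition 4.1 with $\beta=2L$ and $\nu=\tau\mu$, drawing fresh lists at each call. Here $\beta/\nu=2\kappa$, so one call takes $\tilde O\big(\sqrt{\delta/(\tau\mu)}+\mathcal R\big)$ rounds.

There are $\tilde O(\sqrt\tau)$ calls in total. Each fails with small probability given the past, so all succeed with probability at least $2/3$. Client $i$ outputs $w+v_i$, and the total number of rounds is $\tilde O\big(\sqrt{\delta/\mu}+\sqrt\tau\,\mathcal R\big)$. ∎

## E Related work on the lower complexity bounds

Two lines of work are relevant to Theorem 3.1.

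The first counts rounds for algorithms restricted by a span condition. It includes the similarity bound of [1] for problem (1), the bound of [7] for problem (2), and the extensions of the latter to other personalized objectives [9] and to networks [17]. The bounds of [1, 7] split a quadratic chain between two kinds of clients, and [14] splits a chain among more of them. By Remark 3.2, no quadratic instance can give a nontrivial bound at $\delta=0$. The work on similarity that we know of, from [20] to [13, 21], concerns a single shared model.

The second line counts bits for unrestricted protocols, beginning with [22]; see also [12]. Our proof uses tools from communication complexity. Pointer chasing is the classical source of round lower bounds [16], and the lifting theorem of [3] is our only non-elementary ingredient.

Convex functions built as maxima over exponentially many nearly orthogonal directions were used by Feldman [5] to study generalization. Lemma C.5 uses a maximum of this kind to let a client's linear term select its loss.
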